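\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Determinant of a Sparse Gaussian Model\\
in Four Block Row Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molkaraie found the determinant of the covariance matrix of a Gaussian
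graphical model on the replacement product of two complete graphs. His proof
passes to the Fourier domain, invokes the Normal Factor Graph Duality Theorem,
and ends with the Matrix Determinant Lemma. We prove the same formula, for all
values of the model parameters, with none of these tools. We write down one
block tridiagonal matrix and triangularize it twice, once from the top and once
from the bottom. Each direction takes two block row operations, and the
resulting diagonal blocks give exactly the factors of the formula.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A centered Gaussian distribution on $\R^p$ with positive definite covariance
matrix $\Sig$ has density
\begin{equation}
f(\x) = \det(2\pi\Sig)^{-1/2}\exp\big(-\tfrac12\,\x^\T\Sig^{-1}\x\big).
\end{equation}
A graphical model prescribes the information matrix $\Sig^{-1}$ through local
interactions~\cite{Lauritzen}. The determinant, which fixes the normalization
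and the entropy of the distribution, is a global quantity and is seldom
available in closed form.

Molkaraie~\cite{Mo23} obtained a closed form for a model with two correlated
variables on each edge of a complete graph. He represents the model as a normal
factor graph (NFG)~\cite{Forney} and takes the Fourier transform of every
factor, including the Dirac deltas that encode linear constraints. The NFG
Duality Theorem~\cite{AM}, with its scale factors, then leads to a smaller
determinant, which he evaluates by the Matrix Determinant Lemma. He has also
applied duality to ladder graphs~\cite{Mo21} and to complete bipartite
graphs~\cite{Mo25}. We know of no other proof of the formula of~\cite{Mo23} in
the literature.

Linear algebra has been used for two closely related problems. For
thin-membrane models, Khodabandeh and Molkaraie~\cite[Prop.~2]{KM} relate the
primal and dual covariance matrices by the Woodbury identity. For graph zeta
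functions, Bass~\cite{Bass} reduces a determinant indexed by directed edges to
one indexed by vertices. A weighted version appears in~\cite{WF}, and a short
proof from Sylvester's identity
$\det(\mI+\mathbf{XY})=\det(\mI+\mathbf{YX})$ is given
in~\cite[Prop.~2.1]{FM}. That argument can be adapted to replace the duality
step of~\cite{Mo23}, after which the smaller determinant remains to be
evaluated.

Here the reduction and the evaluation are one computation, and no duality
theorem or determinant lemma is quoted. The incidence matrix and the pairing of
opposite edges that we use are standard in proofs of Bass's formula.
Eliminating a bordered matrix in two orders is the classical Schur complement
technique~\cite[Sec.~0.8.5]{HJ}, which also underlies Sylvester's identity and
the Matrix Determinant Lemma. Our contribution is the choice of a single
matrix, \eqref{eqn:H} below, whose pivots give the entire formula.

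Section~\ref{sec:notation} fixes notation and Section~\ref{sec:model} recalls
the model. Section~\ref{sec:inf} puts the model in matrix form, and
Section~\ref{sec:det} states and proves the formula. Two examples follow in
Section~\ref{sec:examples}.

\section{Notation and preliminaries}
\label{sec:notation}

Fix $n\ge 2$. Let $\calK_n$ be the complete graph on $[n]=\{1,\ldots,n\}$, let
$\E$ be its edge set, and put $N=2|\E|=n(n-1)$. We index the coordinates of
$\R^N$ by the ordered pairs $ij$ of distinct elements of $[n]$, listed in any
order. We write $\one\in\R^n$ for the column of ones and $\mJ=\one\one^\T$.

We need only two elementary rules. Adding a left multiple of one block row to
another preserves the determinant, since it is a sequence of ordinary row
additions. The determinant of a block triangular matrix with square diagonal
blocks is the product of the determinants of those blocks.

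\section{The model}
\label{sec:model}

The parameters in~\cite{Mo23} are $s_1,\ldots,s_n>0$, $\sigma>0$, and
$\rho\in(-1,1)$. Each edge $\{i,j\}$ of $\calK_n$ carries two variables
$x_{ij}$ and $x_{ji}$, which are coupled through the positive definite matrix
\begin{equation}
\mK=\sigma^2\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}.
\end{equation}
Each vertex $i$ penalizes the sum of its own $n-1$ variables. More precisely,
the information matrix $\Sig_\x^{-1}$ is the symmetric $N\times N$ matrix with
quadratic form
\begin{multline}
\label{eqn:model}
\x^\T\Sig_\x^{-1}\x=
\sum_{i<j}\begin{bmatrix}x_{ij}&x_{ji}\end{bmatrix}\mK^{-1}
\begin{bmatrix}x_{ij}\\x_{ji}\end{bmatrix}\\
+\sum_{i\in[n]}\frac{1}{s_i^2}\Big(\sum_{j\ne i}x_{ij}\Big)^2 .
\end{multline}
The first sum is positive for $\x\ne\zero$ and the second is nonnegative, so
$\Sig_\x^{-1}$ is positive definite. The variable $x_{ij}$ interacts only with
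$x_{ji}$ and with the variables $x_{ik}$. These are its neighbours in the
replacement product of $\calK_n$ and $\calK_{n-1}$.

\section{The information matrix}
\label{sec:inf}

Let $\mC\in\R^{N\times N}$ be block diagonal, with one copy of $\mK$ on each
pair of coordinates $\{ij,ji\}$. Define $\mB\in\R^{N\times n}$ by
$(\mB\va)_{ij}=a_i$, so that $(\mB^\T\x)_i=\sum_{j\ne i}x_{ij}$. With
$\Lam=\diag(s_1^2,\ldots,s_n^2)$, the definition \eqref{eqn:model} reads
\begin{equation}
\label{eqn:first}
\mC^{-1}+\mB\Lam^{-1}\mB^\T=\Sig_\x^{-1}.
\end{equation}

Next, $(\mC\mB\va)_{ij}=\sigma^2(a_i+\rho a_j)$. Summing over $j\ne i$ gives
\[
(\mB^\T\mC\mB\va)_i=(n-1-\rho)\sigma^2a_i+\rho\sigma^2\sum_{j\in[n]}a_j .
\]
Hence, with the abbreviation $\gamma=\rho\sigma^2$,
\begin{equation}
\label{eqn:second}
\Lam-\gamma\mJ+\mB^\T\mC\mB=\mD,
\end{equation}
where
\begin{equation}
\label{eqn:D}
\mD=\diag\big(s_i^2+(n-1-\rho)\sigma^2\big)_{i\in[n]} .
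\end{equation}
Since $\rho<1\le n-1$, the diagonal entries of $\mD$ are positive, and $\mD$ is
invertible.

\section{Block elimination and the determinant}
\label{sec:det}

We can now prove the main result of~\cite{Mo23}.

\medskip
{\bf Proposition.} For all $n\ge2$, $s_1,\ldots,s_n,\sigma>0$, and
$\rho\in(-1,1)$,
\begin{equation}
\label{eqn:result}
\det(\Sig_\x)=
\frac{\det(\mK)^{|\E|}\prod_{i\in[n]}s_i^2}
{\big(1+\rho\sigma^2\tr(\mD^{-1})\big)\det(\mD)} .
\end{equation}

\emph{Proof.} Consider the matrix
\begin{equation}
\label{eqn:H}
\mH=\begin{bmatrix}
\mC^{-1}&\mB&\zero\\
-\mB^\T&\Lam-\gamma\mJ&\gamma\one\\
\zero&-\one^\T&1
\end{bmatrix},
\end{equation}
whose diagonal blocks have orders $N$, $n$, and $1$.

Going down, add $\mB^\T\mC$ times the first block row to the second. Then add
$\one^\T\mD^{-1}$ times the new second row to the third. By
\eqref{eqn:second}, and because $\mD$ is diagonal, the result is
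\begin{equation}
\label{eqn:down}
\begin{bmatrix}
\mC^{-1}&\mB&\zero\\
\zero&\mD&\gamma\one\\
\zero&\zero&1+\gamma\tr(\mD^{-1})
\end{bmatrix}.
\end{equation}

Going up, start again from $\mH$ and subtract $\gamma\one$ times the third row
from the second. Then subtract $\mB\Lam^{-1}$ times the new second row from the
first. By \eqref{eqn:first}, the result is
\begin{equation}
\label{eqn:up}
\begin{bmatrix}
\Sig_\x^{-1}&\zero&\zero\\
-\mB^\T&\Lam&\zero\\
\zero&-\one^\T&1
\end{bmatrix}.
\end{equation}

Both \eqref{eqn:down} and \eqref{eqn:up} have determinant $\det(\mH)$, so
\[
\frac{\det(\mD)\big(1+\gamma\tr(\mD^{-1})\big)}{\det(\mK)^{|\E|}}
=\frac{\prod_{i\in[n]}s_i^2}{\det(\Sig_\x)} .
\]
The right side is positive, so we may solve for $\det(\Sig_\x)$. This gives
\eqref{eqn:result}.\hfill$\Box$

\medskip
When all the $s_i$ have a common value $s$, put $d=s^2+(n-1-\rho)\sigma^2$.
Then \eqref{eqn:result} becomes the homogeneous formula of~\cite{Mo23},
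\begin{equation}
\label{eqn:hom}
\det(\Sig_\x)=\frac{\det(\mK)^{|\E|}s^{2n}}{d^{\,n-1}(d+n\rho\sigma^2)} .
\end{equation}

The proof did not use the dual model of~\cite{Mo23}, whose information matrix
is $\mD+\gamma\mJ$, but that matrix can also be read from $\mH$. Apply to $\mH$
the first downward operation and the first upward operation. The middle row
becomes $[\,\zero\;\;\mD+\gamma\mJ\;\;\zero\,]$ and the other two rows are
unchanged, so $\det(\mH)=\det(\mD+\gamma\mJ)/\det(\mC)$. Comparison with
\eqref{eqn:up} gives
\begin{equation}
\det(\Sig_\x)\det(\mD+\gamma\mJ)=\det(\mK)^{|\E|}\prod_{i\in[n]}s_i^2 .
\end{equation}
This is the relation that Molkaraie calls the equivalence of the two models.

\section{Numerical examples}
\label{sec:examples}

Both sets of parameters below come from~\cite{Mo23}. First take $n=4$,
$\rho=1/2$, $\sigma^2=2/3$, and $s_i^2=1/i$. The diagonal blocks of
\eqref{eqn:down} have determinants $729$, $598/27$, and $11621/7176$, while
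$\det(\Lam)=1/24$. Therefore
\[
\det(\Sig_\x^{-1})=24\cdot729\cdot\frac{598}{27}\cdot\frac{11621}{7176}=627534,
\]
in agreement with the value $\ln\det(\Sig_\x)\approx-13.35$ reported there.

Next take $n=3$, $\rho=-4/5$, and $\sigma=s=1$. Formula \eqref{eqn:hom} gives
$\det(\Sig_\x^{-1})=315875/729$. For an independent check, note that
$9\Sig_\x^{-1}-34\mI$ is the adjacency matrix of a hexagon whose edge weights
alternate between $9$ and $20$. Its eigenvalues are $\pm29$, once each, and
$\pm\sqrt{301}$, twice each. Thus
\[
\det(\Sig_\x^{-1})=\frac{(34^2-29^2)(34^2-301)^2}{9^6}=\frac{315875}{729}.
\]

\section{Conclusion}

Molkaraie's formula says that two triangular forms of the matrix \eqref{eqn:H}
have the same determinant. Elimination towards the first block produces the
original model, and elimination towards the last block produces the closed
form. Elimination towards the middle block produces the dual model, with no
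Fourier analysis.

\begin{thebibliography}{99}

\bibitem{Lauritzen}
S.~L. Lauritzen, \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{Mo23}
M.~Molkaraie, ``The exact determinant of a specific class of sparse positive
definite matrices,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2023,
pp.~1038--1043; arXiv:2311.06632.

\bibitem{Forney}
G.~D. Forney, Jr., ``Codes on graphs: Normal realizations,'' \emph{IEEE Trans.
Inf. Theory}, vol.~47, pp.~520--548, 2001.

\bibitem{AM}
A.~Al-Bashabsheh and Y.~Mao, ``Normal factor graphs and holographic
transformations,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~752--763, 2011.

\bibitem{Mo21}
M.~Molkaraie, ``Duality for continuous graphical models,'' arXiv:2111.01938,
2021.

\bibitem{Mo25}
M.~Molkaraie, ``On the equivalence of Gaussian graphical models defined on
complete bipartite graphs,'' arXiv:2505.02384, 2025.

\bibitem{KM}
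B.~Khodabandeh and M.~Molkaraie, ``Accelerated random-sweep Gibbs sampling for
Gaussian graphical models via dual normal factor graphs,'' arXiv:2607.28706,
2026.

\bibitem{Bass}
H.~Bass, ``The Ihara--Selberg zeta function of a tree lattice,''
\emph{Int. J. Math.}, vol.~3, pp.~717--797, 1992.

\bibitem{WF}
Y.~Watanabe and K.~Fukumizu, ``Loopy belief propagation, Bethe free energy and
graph zeta function,'' arXiv:1103.0605, 2011.

\bibitem{FM}
Y.~Furuta and S.~Matsuura, ``Functional equations for weighted Ihara zeta
functions via diagonal congruence,'' arXiv:2611.36863, 2026.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge
University Press, 2013.

\end{thebibliography}

\end{document}
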